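# Forgetting and Sorting in the Discrete Gradient Dynamics of Almost Commutative Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When the input covariance and the input-output covariance share their principal directions, a two-layer linear network initialized at scale $e^{-\delta}$ learns one component at a time. We ask how large a defect of commutativity $\epsilon$ this staircase can withstand as $\delta\to\infty$. For gradient descent with a fixed step size, we show that it withstands every vanishing defect if and only if its plateaus are the reduced-rank regression solutions. Otherwise it breaks at $\epsilon=e^{-c^*\delta}$, for a critical exponent $0<c^*<1/2$ that we bound for all data and compute for a class of data. Beyond the threshold, the network can forget a learned component in exchange for a better one. For an explicit class of spectra and small exponents we determine the whole trajectory. Gradient descent then sorts the components by explained variance, with one exchange per inversion, so a problem of rank $r$ can have $r(r+1)/2$ loss drops.

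## 1 Introduction

Much of the intuition about the implicit regularization of gradient methods comes from one solvable example. If the covariances of a regression problem are simultaneously diagonal, a two-layer linear network decouples into scalar problems, and from a small initialization it learns them in sequence [Saxe et al., 2014]. Gidel, Bach and Lacoste-Julien [2019] turned this into a limit theorem: after a time rescaling, the predictor converges to a staircase of increasing rank.

Real covariances are never exactly simultaneously diagonal, so Gidel et al. allowed an off-diagonal defect of size $\epsilon$. Their limit theorem takes $\epsilon=e^{-\delta^2\ln\delta}$ for the gradient flow and $\epsilon=0$ for gradient descent. In this work we ask: *how small must the defect be, relative to the initialization, and what does the network do when it is larger?*

The answer depends on two rankings of the components. The staircase ranks them by their covariance with the output. Reduced-rank regression [Izenman, 1975] ranks them by the variance they explain. A pair on which the rankings disagree makes a plateau unstable in a way that decoupled solutions cannot reveal. Our contributions are as follows.

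- If the rankings agree, the staircase survives any $\epsilon\to0$. For all data it survives $\epsilon\le e^{-\delta/2}$ (Thm. 1). This holds for a fixed step size with no eigen-gap restriction, and from random initializations.
- If the rankings disagree, a defect that is polynomially small in the initialization scale destroys the staircase (Thm. 2). We locate the critical exponent, exactly when each component outranks at most one predecessor (Cor. 1).
- For a class of spectra we find the trajectory that replaces the staircase (Thm. 3). In one example, a component is learned $r$ times and the defect makes training faster by a factor exponential in $r$ (Cor. 3).

### 1.1 Related Work

The closest work is Gidel et al. [2019], from which we take the model, the defect $\epsilon$ and the time rescaling. Exact descriptions from random initialization are available for whitened inputs; see Martin et al. [2026] and the references there. For such inputs the two rankings coincide. Jin et al. [2023] prove incremental learning in matrix sensing under a restricted isometry condition. For anisotropic inputs and a scalar output, Atanasov et al. [2022] and Watanabe et al. [2026] describe a growth phase followed by a realignment. Zhang et al. [2024] note that a multimodal linear network need not learn its most useful modality first.

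The critical points of the loss were described by Baldi and Hornik [1989]. Li et al. [2021] and Jacot et al. [2021] view training as a sequence of escapes from saddles, each adding one rank. For general covariances, Kunin et al. [2025] conjecture that the gradient flow visits the reduced-rank regression solutions at explicit times. The rule for rank increases in our Thm. 3 extends their formula, and reduces to it when the exchanges take no time. In diagonal networks, coordinates are known to deactivate as another one activates [Pesme and Flammarion, 2023]. Our exchanges happen at constant rank, at times set by the defect. We know of no earlier analysis of the regime $\ln(1/\epsilon)\asymp\delta$.

The exchange times have the same form as invasion times in population dynamics with rare mutations [Kraut and Bovier, 2019], and we borrow that bookkeeping of exponents. Bakhtin [2011] obtains related limits for noisy heteroclinic networks. We also use the Łojasiewicz length argument [Absil et al., 2005] and the approximate conservation of balancedness [Du et al., 2018].

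## 2 An Almost Commutative Linear Model

The network has weights $U\in\mathbb R^{d\times H}$ and $V\in\mathbb R^{p\times H}$, and predictor $W=UV^\top$. Up to a constant, the least-squares loss is
$$f=\tfrac12\operatorname{tr}(W^\top\Sigma_xW)-\operatorname{tr}(W^\top\Sigma_{xy}).$$
We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $[k]=\{1,\dots,k\}$.

**Assumption 1.** In suitable orthonormal bases, $\Sigma_x=\Lambda+B$ and $\Sigma_{xy}=S$. Here $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)\succ0$, the matrix $S$ is diagonal with nonzero entries $\sigma_1>\dots>\sigma_r>0$, and $B$ is symmetric with $\|B\|_2\le\epsilon$. The *explained variances* $\rho_i=\sigma_i^2/\lambda_i$, $i\le r$, are distinct.

The matrices $\Lambda$ and $S$ are fixed, while $B$ may depend on $\delta$. We call $B$ *dense with exponent $c$* if $B=e^{-c\delta}\bar B$ for a fixed $\bar B$ with $\|\bar B\|_2\le1$ and $\bar B_{ij}\ne0$ for all $i<j\le r$. In that case we set $\epsilon=e^{-c\delta}$.

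**Two rankings.** Let $w_i=\sigma_i/\lambda_i$, and for $I\subset[r]$ let $W^I=\sum_{i\in I}w_ie_ie_i^\top$. For $B=0$, the loss of $W^I$ is $-\frac12\sum_{i\in I}\rho_i$. By the Eckart–Young theorem applied to $\Lambda^{-1/2}S$, the rank-$k$ regression solution is $W^{O_k}$, where $O_k$ indexes the $k$ largest $\rho_i$.

An *inversion* is a pair $i<j$ with $\rho_i<\rho_j$. The matrices $W^{[k]}$ are all reduced-rank regression solutions exactly when there is no inversion. This condition is implicitly needed in Corollary 2 of Gidel et al. It holds for whitened inputs and for autoencoders.

**The dynamics.** We run gradient descent on $(U,V)$ from $e^{-\delta}(\bar U,\bar V)$, with a step size $\eta$ that does not depend on $\delta$.

**Assumption 2.** The first $r$ rows of $\bar U$, added to the first $r$ rows of $\bar V$, form a matrix of rank $r$. Moreover $2\eta\lambda_{\max}w_{\max}<1$.

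The first condition holds almost surely for Gaussian weights of width $H\ge r$. It also holds for the *aligned* initialization, where $\bar U$ and $\bar V$ are rectangular identity matrices. For whitened inputs and for autoencoders, the second condition is $2\eta\sigma_1<1$. Both assumptions are in force throughout.

## 3 Non-commutativity as a Sorting Mechanism

Set $\gamma_i=\ln(1+\eta\sigma_i)$ and $T_i=1/\gamma_i$, with $T_0=0$ and $T_{r+1}=\infty$. We say that the run *follows the staircase* if, for $0\le k\le r$,
$$W_{\lfloor\delta\tau\rfloor}\underset{\delta\to\infty}{\longrightarrow}W^{[k]}\quad\text{uniformly for $\tau$ in compact subsets of }(T_k,T_{k+1}).$$

### 3.1 When the staircase survives

**Leaks.** A hidden direction that has learned component $i$ can leak into a component $j$ that is still missing. Linearization gives this leak the growth rate $\mu_{ij}=\ln(1+\eta\nu_{ij})$ per step, where $\nu_{ij}$ is the larger root of
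$$(\nu+\sigma_i)(\nu+\lambda_jw_i)=\sigma_j^2.\tag{1}$$
The rate $\mu_{ij}$ has the sign of $\rho_j-\rho_i$, and $\mu_{ij}<\gamma_j$. The leak can grow between the times $T_i$ and $T_j$, which suggests the exponents
$$\underline c=\max_{i<j\le r}(\mu_{ij})_+(T_j-T_i),\qquad \bar c=\max_{j\le r}\Gamma_j(T_j),\qquad \Gamma_j(\tau)=\int_0^\tau\max_{i:\,T_i\le\tilde\tau}(\mu_{ij})_+\,d\tilde\tau .$$
In these formulas an empty maximum is zero.

**Theorem 1.** *The run follows the staircase in each of the following cases:*

*(a) there is no inversion and $\epsilon\to0$, however slowly;*

*(b) $\epsilon\le e^{-c\delta}$ for some $c>\bar c$.*

*Moreover $\bar c<1/2$, so $\epsilon\le e^{-\delta/2}$ always suffices.*

**Why the analysis is delicate.** The defect may be far larger than the weights of the missing components. A Grönwall estimate treats it as an additive error, which the saddles then amplify. But the defect acts multiplicatively on the weights and cannot create rank. Our proof therefore follows the singular values of the weights separately from their directions. The proof is in §B.1.

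### 3.2 When the staircase breaks

**Theorem 2.** *Suppose that there is an inversion. Let $i$ be the smallest index that starts one, and let $\mu=\max_{i<j\le r}\mu_{ij}>0$. Let $B$ be dense with exponent $0<c<\mu(T_{i+1}-T_i)$. Then the run leaves the $i$-th plateau early and at constant rank. Precisely, at some time $\delta(T_i+c/\mu)+o(\delta)$, the loss is below that of $W^{[i]}$ by a positive constant, while the $(i+1)$-th singular value of $W$ tends to zero.*

Let $c^*$ be the infimum of those $c>0$ for which every run with $\|B\|_2\le e^{-c\delta}$ follows the staircase.

**Corollary 1.** *The staircase survives every vanishing defect if and only if all its plateaus are reduced-rank regression solutions. If they are not, then*
$$0<\underline c\le c^*\le\bar c\le\underline c\,\bigl(1+\ln(1/\underline c)\bigr).$$
*If every $j$ ends at most one inversion $(i,j)$, then $c^*=\underline c=\bar c$.*

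Both results are proved in §B.2. Thus, in the presence of an inversion, a smaller initialization demands a smaller defect.

### 3.3 What replaces the staircase

**Assumption 3.** There are no $i<n<j$ with $\rho_n<\rho_i<\rho_j$. For every inversion $(i,j)$ and every $j<l\le r$, we have $\nu_{il}<\nu_{ij}$.

The first condition says that the ranking is stack-sortable. It holds, for instance, when $\rho$ is unimodal. The second says that, among the improvements on a component, nearer ones grow faster.

**The schedule.** We define a set $I(\tau)$ that starts from $\emptyset$ and changes in $r$ passes. Let $i_1<\dots<i_q$ list the indices outside $O_{k-1}$, up to and including the element $i_q$ of $O_k\setminus O_{k-1}$. Pass $k$ is
$$O_{k-1}\ \to\ O_{k-1}\cup\{i_1\}\ \to\ O_{k-1}\cup\{i_2\}\ \to\ \cdots\ \to\ O_{k-1}\cup\{i_q\}=O_k .$$
The first jump is a *birth*, which raises the rank. The others are *exchanges*, in each of which one component is forgotten. The time $\Delta_a$ spent at $O_{k-1}\cup\{i_a\}$ is determined by
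$$\sum_{b\le a}\nu_{i_bi_{a+1}}\Delta_b=c,\qquad 1\le a<q.\tag{2}$$
For $m>|I|$, let $j_m(I)$ be the $(m-|I|)$-th smallest index outside $I$. Pass $k$ starts at the time $\tau_k$ given by
$$A_k(\tau_k)=1,\qquad A_m(\tau):=\int_0^\tau\sigma_{j_m(I(\tilde\tau))}\,d\tilde\tau.\tag{3}$$

**Theorem 3.** *Under Assumption 3 there are $c_0,\eta_0>0$, depending only on $\Lambda$ and $S$, with the following property. Let $\eta<\eta_0$ and let $B$ be dense with exponent $0<c<c_0$. Then every sequence $\delta\to\infty$ has a subsequence along which $W_{\lfloor\delta\tau/\eta\rfloor}$ converges to a step function, locally uniformly away from its jumps.*

*This function takes exactly the values $W^I$ of the schedule, in order. Each finite plateau has $1+O(\eta)$ times the length given by (2) and (3). In particular, the number of loss drops is $r$ plus the number of inversions.*

*Proof sketch.* A birth seeds each leak at size $\epsilon$. The equation for a leak has positive coefficients, so this seed cannot cancel. The first leak to reach order one triggers an exchange, which gives (2). Meanwhile the small singular values of the weights grow at the rates of the missing components, which gives (3).

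The main difficulty is to show that a forgotten component is handed to a small singular direction with the right sign, so that it can grow again. This follows from an orientation argument (Lemma 4). Each exchange unbalances the layers by $O(\eta)$, which slightly changes the later rates; this is why we pass to subsequences. The full proof is in §B.3.

## 4 Examples

### 4.1 Two components

For $r=2$ we obtain the limit on both sides of the threshold.

**Corollary 2.** *Let $r=2$, $\rho_1<\rho_2$ and $\eta<\eta_0$, and let $B$ be dense with exponent $c>0$. Then $c^*=\mu_{12}(T_2-T_1)$. For $c>c^*$ the run follows the staircase. For $c<c^*$, $W_{\lfloor\delta\tau\rfloor}$ converges to the step function*
$$0\to W^{\{1\}}\to W^{\{2\}}\to W^{\{1,2\}},$$
*with jumps at $T_1$, at $\tau_e=T_1+c/\mu_{12}$, and at $\tau_e+(1-\gamma_2\tau_e)/\gamma_1$.*

Take $\sigma_2=\sigma_1/2$ and let $\lambda_2$ and $\eta$ tend to zero. By (1), $c^*\to(\sqrt2-1)/2>1/5$. So the exponent $1/2$ in Thm. 1 cannot be replaced by $1/5$.

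### 4.2 A reversed spectrum

**Corollary 3.** *Let $\sigma_i=2^{-i}$ and $\lambda_i=8^{-i}$ for $i\le r=d=p$, and let $\eta$ be small.*

- *If $\epsilon\le e^{-\delta/2}$, there are $r$ loss drops, the last after at least $(2^r-o(1))\delta/\eta$ steps.*
- *If $B$ is dense with a small exponent $c>0$, there are $r(r+1)/2$ loss drops, all within $3r\delta/\eta$ steps. The first component is learned $r$ times and forgotten $r-1$ times.*

For $r=3$ the second trajectory is
$$\emptyset\to\{1\}\to\{2\}\to\{3\}\to\{1,3\}\to\{2,3\}\to\{1,2,3\}.$$
Every new hidden direction is born on the fastest component and then passed on to a slower one, which explains the acceleration. Both corollaries are proved in §B.4.

## 5 Discussion

The decoupled solution is insensitive to a small defect exactly when it already solves reduced-rank regression. Otherwise, the relevant measure of non-commutativity is the ratio $\ln(1/\epsilon)/\delta$. When this ratio is large, the network learns in the order of the $\sigma_i$. When it is small and Assumption 3 holds, the long plateaus are the reduced-rank regression solutions, and the defect is what brings the network to them.

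Three questions remain open. We do not know $c^*$ when $\underline c<\bar c$, where products of leaks may matter. We do not describe exchanges that skip a missing component, which Assumption 3 excludes. For $r>2$, we do not describe the whole trajectory for exponents between $c_0$ and $c^*$.

## A Plateaus and Transitions

### A.1 Notation

We fix a sequence $\delta\to\infty$ with $\epsilon\to0$ and pass to subsequences freely. Constants $C$ may depend on $\eta$, but not on $\delta$, on $t$, or on the radius $\alpha$ introduced below. Terms $o(1)$ are uniform in $t$. A prime denotes the next iterate.

We may assume $d=p$. Indeed, we can add zero outputs, or uncorrelated inputs of variance $\lambda_1$, with zero weights, and these weights stay zero. Put $\sigma_l=\rho_l=\gamma_l=0$ for $l>r$.

With $Z=\binom UV$ and $R=S-\Sigma_xW$, one step is
$$Z'=MZ,\qquad M=\mathrm{Id}+\eta A,\qquad A=\begin{pmatrix}0&R\\R^\top&0\end{pmatrix}.$$
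Let $z_l=\binom{u_l}{v_l}\in\mathbb R^{2\times H}$ collect the $l$-th rows of $U$ and $V$. Then
$$\begin{aligned}u_l'&=u_l+\eta\bigl(\sigma_lv_l-\lambda_lu_lV^\top V\bigr)-\eta(BU)_lV^\top V,\\ v_l'&=v_l+\eta\bigl(\sigma_lu_l-v_lU^\top\Sigma_xU\bigr).\end{aligned}\tag{4}$$
Let $f^0$ and $\Phi$ be the loss and the update map for $B=0$. We have
$$f^0(W)=f^0(W^I)+\tfrac12\|\Lambda^{1/2}(W-W^I)\|^2-\sum_{l\notin I}\sigma_lW_{ll}.\tag{5}$$

**Saddles.** An *$I$-saddle* is a point $Z^*$ with $z_i=\binom{a_i}{b_i}h_i^\top$ for $i\in I$ and all other rows zero. We require that the $h_i$ are orthonormal, that $a_i,b_i>0$ and $a_ib_i=w_i$, and that
$$2\eta\lambda_{\max}\bigl(w_{\max}+\max_i|a_i^2-b_i^2|\bigr)<1.\tag{6}$$
It is *balanced* if $a_i=b_i$ for all $i\in I$.

By (5), the Jacobian $D\Phi(Z^*)$ is symmetric and block diagonal. On the rows in $I$ its eigenvalues lie in $(0,1]$. For $l\notin I$, it acts on $z_lh_i$, and on $z_lh$ for $h$ orthogonal to all the $h_i$, respectively by
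$$N_{il}=\begin{pmatrix}1-\eta\lambda_lb_i^2&\eta\sigma_l\\\eta\sigma_l&1-\eta\lambda_ia_i^2\end{pmatrix},\qquad N_l=\begin{pmatrix}1&\eta\sigma_l\\\eta\sigma_l&1\end{pmatrix}.$$
These matrices are positive definite, and have positive entries when $l\le r$.

In the appendices we set $\mu_{il}:=\ln\|N_{il}\|_2$, which agrees with §3 at balanced saddles. We have $\mu_{il}<\gamma_l$. Since $\det(\mathrm{Id}-N_{il})=\eta^2\lambda_l(\rho_i-\rho_l)$, the rate $\mu_{il}$ is nonzero and has the sign of $\rho_l-\rho_i$.

The Hessian of $f$ has norm at most $\|\Sigma_x\|_2(\|U\|_2^2+\|V\|_2^2)+\|R\|_2$. Near $Z^*$ this is less than $3/(2\eta)$, so there
$$f(Z)-f(Z')\ge\|Z'-Z\|^2/(4\eta).\tag{7}$$

**Flags.** Let $s_m$ be the $m$-th singular value of $Z$. For $0\le m\le r$, let $\Pi_m$ be the orthogonal projector onto
$$F_m(t)=M_{t-1}\cdots M_0\operatorname{span}\{(e_i,e_i):i\le m\}.$$
The matrices $M_t$ will be invertible at all times considered. Put $y_m=\|(\mathrm{Id}-\Pi_m)Z\|\ge s_{m+1}$, and let $\ell_{ml}$ be the norm of the two rows of $\Pi_m$ with index $l$. For every unit vector $h$,
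$$\|z_lh\|\le\ell_{ml}\|Zh\|+y_m.\tag{8}$$

Let $X=\binom{X^u}{X^v}$ be a bounded basis of $F_m$, with $Z=XY+O(y_m)$ and $Y$ bounded. Let $p^u,p^v$ be its rows of index $l$. Substituting $u_l=p^uY+O(y_m)$ and $v_l=p^vY+O(y_m)$, we find that the rows of index $l$ of $AX$ are
$$\sigma_lp^v-\lambda_lp^uYV^\top X^v+O(\epsilon+y_m),\qquad\sigma_lp^u-p^vYU^\top\Sigma_xX^u+O(y_m).\tag{9}$$

Given an $I$-saddle with $|I|=k$, write $j_m=j_m(I)$. For $m\ge k$, let $E_m$ be the span of the range of $Z^*$ and of the vectors $(e_j,e_j)$ for $j=j_{k+1},\dots,j_m$. The run *enters $I$ at time $t_0=t_0(\delta)$* if $Z_{t_0}$ tends to an $I$-saddle and, at time $t_0$,
$$F_m\to E_m\quad\text{and}\quad y_m/s_m\to0\qquad(k<m\le r).$$

**The run enters $\emptyset$.** For fixed $t$, we have $F_m(t)\to E_m$ and $e^\delta Z_t\to(M^*)^t\bar Z$, where $M^*$ has blocks $N_l$. For this limit, $y_m\le Ce^{\gamma_{m+1}t}$, and $s_m\ge e^{\gamma_mt}/C$ by Assumption 2. So any $t_0$ that tends to infinity slowly enough is an entry time. At that time $s_m=e^{-\delta+o(\delta)}$ for $m\le r$, and $y_m\le e^{-\delta+o(\delta)}$. By (9), $\ell_{ml}\le e^{o(\delta)}(\epsilon+e^{-\delta})$ for $l>m$.

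### A.2 Plateaus

Suppose that the run enters $I$ at time $t_0$, with $k=|I|<r$. Let $\theta\to0$ bound $\epsilon$ and all the errors in the definition of entering. Fix a small radius $\alpha>0$, and let $t_1$ be the first time after $t_0$ with $\|Z_t-Z^*\|>\alpha$. Set
$$\omega_t=\theta+\max_{t_0\le\tilde t\le t}\|Z_{\tilde t}-Z^*\|,\qquad x_t=s_{k+1}+\sum_{l\in[r]\setminus I}\|z_l\|.$$
For $l\in[r]\setminus I$, let $\bar\mu_l=\max_{i\in I}\mu_{il}$, with $\bar\mu_l=-\infty$ if $I=\emptyset$. Put $G_l(t)=1$ if $\bar\mu_l<0$, and $G_l(t)=\exp\sum(\bar\mu_l+C\omega)$ otherwise. Here and below, unlabelled sums run over the steps from $t_0$ to $t-1$.

**Lemma 1.** *We have $t_1<\infty$, and the following hold for $t_0\le t\le t_1$.*

*(a) For $k<m\le r$, we have $\operatorname{dist}(F_m,E_m)=O(\omega_t)$ and $y_m/s_m\le\theta$. Moreover*
$$s_m'=(e^{\gamma_{j_m}}+O(\omega_t))s_m,\qquad y_m'\le(e^{\gamma_{j_{m+1}}}+O(\omega_t))y_m .$$

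*(b) $\|Z_t-Z^*\|\le Cs_{k+1}+C\sqrt{(f^0(W^I)-f(Z_t))_+}+o(1)\le Cx_t+o(1)$.*

*(c) For $l\in[r]\setminus I$, we have $\|z_l(t)\|\le C(\|z_l(t_0)\|+\epsilon)G_l(t)+Cs_{k+1}(t)$.*

*(d) For $k<m<r$ and $l\in\{j_{m+1},\dots,j_r\}$,*
$$\ell_{ml}(t)\le C(\ell_{ml}(t_0)+\epsilon)G_l(t)+Cy_m(t_0)\exp\sum(\gamma_{j_{m+1}}+C\omega).$$
*If $\bar\mu_l<0$, then with $\beta=\frac12\min(-\bar\mu_l,\gamma_{j_m}-\gamma_l)$,*
$$\ell_{ml}(t)\le Ce^{-\beta(t-t_0)}\ell_{ml}(t_0)+C\bigl(\epsilon+\max_{[t_0,t]}y_m\bigr).\tag{10}$$

*Proof.* (a) We use induction on $t$. Let $E$ be the orthonormal basis of $E_m$ made of the normalized vectors $(a_ie_i,b_ie_i)$ and $(e_j,e_j)$. Write $F_m$ as the range of $X=E+\Xi$, with $E^\top\Xi=0$ and $\|\Xi\|\le1$.

The value $M^*$ of $M$ at the saddle is the identity on the components in $I$ and equals $N_l$ on the others. Hence $K^*=E^\top M^*E$ is diagonal, and
$$X'=MX(E^\top MX)^{-1},\qquad\Xi'=M^*\Xi(K^*)^{-1}+O(\omega_t).\tag{11}$$
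So the columns of $\Xi$ not indexed by $I$ contract by the factor $e^{\gamma_{j_{m+1}}-\gamma_{j_m}}<1$, up to an error $O(\omega_t)$. Also $Z=XE^\top Z+O(y_m)$ and $y_m\le C\theta$. This gives $\Xi E^\top Z^*=O(\omega_t)$, which bounds the columns indexed by $I$. Thus $\Xi=O(\omega_t)$.

The bound on $y_m'$ follows from $(\mathrm{Id}-\Pi_m')Z'=(\mathrm{Id}-\Pi_m')M(\mathrm{Id}-\Pi_m)Z$.

The top $m$ left singular vectors of $Z$ lie within $y_m/s_m$ of $F_m$. So their span is within $O(\omega_t)$ of $E_m$, and $s_{m+1}/s_m=O(\omega_t)$. Both facts also hold for $m=k$, because $Z$ is close to $Z^*$. The exterior power $\wedge^mZ$ has norm $s_1\cdots s_m$, and it has rank one up to a relative error $s_{m+1}/s_m$. One step therefore multiplies $s_1\cdots s_m$ by $\det(M^*|_{E_m})+O(\omega_t)$. Dividing consecutive products gives the formula for $s_m'$.

For small $\alpha$, the ratio $y_m/s_m$ decreases, which closes the induction. Since $s_{k+1}$ grows geometrically, $t_1<\infty$.

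(b) On the manifold of rank-$k$ matrices, $W^I$ is a nondegenerate critical point of $f^0$. Indeed, by (5) its Hessian consists of a positive definite block for the entries in $I\times I$ and of the invertible blocks $(\mathrm{Id}-N_{il})/\eta$. So $f$ has a nearby critical point on this manifold, with value $f_*=f^0(W^I)+o(1)$. Near it, $|f-f_*|$ is at most $C$ times the squared norm of the gradient along the manifold.

Truncating $Z$ to rank $k$ changes $W$ by $O(s_{k+1}^2)$ and $\nabla f$ by $O(s_{k+1})$. The $k$-th singular values of both truncated factors are bounded below, so their gradient controls the gradient along the manifold. With $g_t=\|Z_{t+1}-Z_t\|$, we obtain
$$|f(Z_t)-f_*|+|f(Z_{t+1})-f_*|\le C(g_t+s_{k+1}(t))^2.$$
Let $\psi_t$ be the signed square root of $f(Z_t)-f_*$. By (7),
$$g_t^2\le4\eta(\psi_t-\psi_{t+1})(|\psi_t|+|\psi_{t+1}|)\le C(\psi_t-\psi_{t+1})(g_t+s_{k+1}(t)).$$
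Hence $g_t\le s_{k+1}(t)+2C(\psi_t-\psi_{t+1})$. We sum this over $t$, using $\psi_{t_0}=o(1)$ and the geometric growth of $s_{k+1}$, to get the first inequality. The second follows from (5).

(c) Let $\xi_l=(z_lh_i)_{i\in I}$. The top $k$ right singular vectors of $Z$ span a space within $O(\omega_t)$ of $\operatorname{span}(h_i)$. So the part of $z_l$ orthogonal to the $h_i$ is $O(s_{k+1}+\omega_t\|\xi_l\|)$. By (4),
$$z_l'h_i=N_{il}\,z_lh_i+O(\omega_t\|\xi_l\|+s_{k+1}+\epsilon).\tag{12}$$
Iterating gives the claim. The terms in $s_{k+1}$ form a geometric series, because $\bar\mu_l<\gamma_{j_{k+1}}$.

(d) Apply (9) with $Y=E^\top Z$. Up to $O(\omega_t)$, the matrices $YV^\top X^v$ and $YU^\top\Sigma_xX^u$ are diagonal. Their entries are $b_i^2$ and $\lambda_ia_i^2$ for $i\in I$, and zero otherwise. By (11), column $i$ of $\binom{p^u}{p^v}$ is therefore multiplied by $N_{il}$ if $i\in I$, and by $e^{-\gamma_i}N_l$ otherwise. The error is $O(\omega_t\ell_{ml}+\epsilon+y_m)$. The norm of $\binom{p^u}{p^v}$ is comparable to $\ell_{ml}$, and $\bar\mu_l<\gamma_l\le\gamma_{j_{m+1}}<\gamma_{j_m}$. Both bounds follow by iteration. ∎

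**Lemma 2.** *If the run enters $[r]$ at time $t_0$, then $\sup_{t\ge t_0}\|W_t-W^{[r]}\|\to0$.*

*Proof.* Let $D=U^\top U-V^\top V$. Direct expansion gives $\|D'-D\|\le\|Z'-Z\|^2$. From $(UU^\top)^2=WW^\top+UDU^\top$ we get $\|U\|_2^2\le\|W\|_2+\|D\|_2$, and likewise for $V$. So by (6), inequality (7) holds as long as $W$ and $D$ stay near their values at time $t_0$.

The loss at time $t_0$ is within $o(1)$ of its global minimum. Hence $W$ stays within $o(1)$ of $W^{[r]}$ by strong convexity, and the total change of $D$ is $o(1)$ by (7). Induction on $t$ concludes. ∎

### A.3 Transitions

Call the plateau *regular* if $x_t\le Ce^{-\beta(t_1-t)}+o(1)$ for some $\beta>0$. By Lemma 1(b), $\omega_t$ then satisfies the same bound. All our plateaus have length $O(\delta)$, so $\sum\omega_t=o(\delta)$. Also $W_t\to W^I$ uniformly on $[t_0,t_1-L]$, for any $L\to\infty$.

**The limit orbit.** Since $Z^*$ is a fixed point of $\Phi$, we have $t_1-t_0\to\infty$. Along a subsequence, $Z_{t_1+t}\to\hat Z_t$ for every $t\in\mathbb Z$. For a regular plateau, $\hat Z$ is a nonconstant orbit of $\Phi$ with $\|\hat Z_t-Z^*\|\le Ce^{\beta t}$ for $t\le0$. Two uniqueness principles identify it.

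*Orbits.* Consider two orbits satisfying this bound, in a $\Phi$-invariant linear subspace $\mathcal L$. Let $P$ project onto the eigenspaces of $D\Phi(Z^*)|_{\mathcal L}$ with eigenvalue at least $e^\beta$. If $P$ annihilates the difference of the orbits at all times, then they coincide. Indeed, for very negative $t$, each step multiplies the norm of the difference by at most a constant smaller than $e^\beta$, whereas this norm is $O(e^{\beta t})$.

We apply this to the following orthogonal symmetries of $\Phi$, which fix $Z^*$. For $n\notin I$, let $\mathcal S_n$ change the sign of $z_n$. For $n\in I$, let $\mathcal S_n$ change the sign of $z_n$ and also reflect the hidden space along $h_n$. If $\mathcal S_n$ preserves $\mathcal L$ and fixes the range of $P$ pointwise, then $\mathcal S_n\hat Z=\hat Z$.

For $n\notin I$, this means $\hat z_n=0$. For $n\in I$, it means that $\hat z_n$ is supported on $h_n$ and all other rows are orthogonal to $h_n$. Component $n$ then evolves on its own. Its Jacobian has no eigenvalue above one, so it is constant by the same principle. In both cases we say that component $n$ is *frozen*.

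*Flags.* For $m>k$, the limit $\hat F_t$ of $F_m(t_1+t)$ is transported by the limit matrices $\hat M_t$. By Lemma 1(a), it contains the range of $\hat Z_t$ and tends to $E_m$ as $t\to-\infty$.

Only one family has these three properties. For two such families, let $\mathcal D$ be the difference of their coordinates $\Xi$. Then $\mathcal DE^\top\hat Z_t=0$, so the columns of $\mathcal D$ indexed by $I$ are $o(\|\mathcal D\|)$ as $t\to-\infty$. The first formula in (11) gives $\mathcal D'=M^*\mathcal D(K^*)^{-1}+o(\|\mathcal D\|)$. So $\mathcal D$ is bounded and uniformly contracted at all very negative times, which forces $\mathcal D=0$.

**Passing to the next plateau.** Suppose that, as $t\to+\infty$, the limit orbit tends to an $\tilde I$-saddle and the limit flags tend to the spaces $E_m$ of that saddle, with $\hat M_t^{-1}$ bounded. Then the run enters $\tilde I$ at time $t_1+L$, for any $L\to\infty$ slowly enough. We say that the run *passes to $\tilde I$*. We always take $L=o(\delta)$. By (4) and (9), over these $L$ steps,
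$$s_m,\ y_m\ \text{ change, and }\ \|z_l\|+\epsilon,\ \ \ell_{ml}+y_m+\epsilon\ \text{ grow, by factors at most }e^{o(\delta)}.\tag{13}$$

**Lemma 3 (birth).** *If $x_t\le Cs_{k+1}(t)+o(1)$ on the plateau, then the plateau is regular, $s_{k+1}(t_1)\ge\alpha/C$, and the run passes to $I\cup\{j\}$ with $j=j_{k+1}$. At the new saddle $a_j=b_j$, and the other $a_i,b_i$ are unchanged.*

*Proof.* By Lemma 1(a), the plateau is regular with $\beta=\gamma_j-C\alpha$. Lemma 1(b) gives the lower bound on $s_{k+1}(t_1)$.

Take $\mathcal L$ to be the whole space. For small $\alpha$, the range of $P$ consists of the perturbations with $u_j=v_j$ orthogonal to all the $h_i$. So all components except $j$ are frozen.

The difference $\hat u_j-\hat v_j$ is multiplied at each step by $1-\eta(\sigma_j-\lambda_j\langle\hat u_j,\hat v_j\rangle)$. It is bounded as $t\to-\infty$, so it vanishes. Thus $\hat u_j=\hat v_j=a_th_j^\top$ for a fixed unit vector $h_j$, where $a_t>0$ and
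$$a_{t+1}=a_t\bigl(1+\eta(\sigma_j-\lambda_ja_t^2)\bigr).$$
This map is increasing on $[0,\sqrt{w_j}]$, because $2\eta\sigma_j<1$. Hence $a_t$ increases to $\sqrt{w_j}$. Finally, the constant family $E_m$ has the three properties above, so $\hat F_t=E_m$. ∎

**Lemma 4 (exchange).** *Let $\eta<\eta_0(\Lambda,S)$, and suppose that $|a_n^2-b_n^2|\le\eta\rho_n$ for all $n\in I$. Let $i\in I$ and $j\in[r]\setminus I$ satisfy $i<j$, with all indices between them in $I$. Suppose that $\rho_i<\rho_j<\rho_n$ for all $n\in I\setminus\{i\}$.*

*If the plateau is regular and $x_t=\|z_j\|+o(1)$, then the run passes to $(I\setminus\{i\})\cup\{j\}$. The new saddle again satisfies $|a_n^2-b_n^2|\le\eta\rho_n$.*

*Proof.* **The orbit.** The limit orbit has rank $k$, so its row space is constant and equals that of $Z^*$. Its rows with index in $[r]\setminus(I\cup\{j\})$ vanish. Let $\mathcal L$ be the invariant subspace of matrices with rows in that row space and with these rows zero.

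The only unstable direction in $\mathcal L$ comes from $N_{ij}$. So all components except $i$ and $j$ are frozen. What remains is a network of width one on two components, with state $z_t=(u_t,v_t)\in\mathbb R^2\times\mathbb R^2$. For the rest of this proof we work in that system, and constants do not depend on $\eta$.

Define $[(u,v),(\tilde u,\tilde v)]=\langle u,\tilde u\rangle-\langle v,\tilde v\rangle$. Then
$$[Mz,M\tilde z]=[z,\tilde z]+\eta^2[Az,A\tilde z].\tag{14}$$
The set where $f^0\le-\rho_i/2$ and $|[z,z]|\le1$ is compact, and $u,v\ne0$ on it. For small $\eta$, a step from this set lowers $f^0$ by at least $\frac\eta2\|Az\|^2$. The total decrease is at most $(\rho_j-\rho_i)/2$. By (14) and induction, $|[z_t,z_t]|\le\eta\rho_j$ for all $t$.

At a critical point in this set, $v$ is an eigenvector of $\operatorname{diag}(\rho_i,\rho_j)$, so the predictor is $W^{\{i\}}$ or $W^{\{j\}}$. The loss has strictly decreased from $-\rho_i/2$, so the predictor tends to $W^{\{j\}}$. This is a nondegenerate minimum among rank-one matrices. Hence the steps decay geometrically, and $z_t$ converges to a $\{j\}$-saddle.

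**The flags.** The matrix $\hat M_t$ is block diagonal, with one block for $\{i,j\}$ and one for each other component. By uniqueness, $\hat F_t$ is invariant under a change of sign of any block. So it is the direct sum of its parts in the blocks. Again by uniqueness, the parts outside $\{i,j\}$ are constant.

The part in $\{i,j\}$ is either the line through $z_t$, or a plane containing $z_t$. In the second case, let $\phi_t$ be a unit vector of this plane orthogonal to $z_t$. It tends to $\pm(e_j,e_j)/\sqrt2$ as $t\to-\infty$. Since $i$ takes the place of $j$ in the ordered list of missing indices, it remains to prove that $\phi_t\to\pm(e_i,e_i)/\sqrt2$ as $t\to+\infty$.

Choose the signs so that $M\phi_t=\kappa_t\phi_{t+1}+O(\eta)z_{t+1}$ with $\kappa_t=1+\eta\phi_t^\top A\phi_t+O(\eta^2)$. Put $d_1=[z,\phi]$ and $d_2=[\phi,\phi]$. By (14) and $[z,z]=O(\eta)$,
$$\kappa_td_1'=d_1+O(\eta^2),\qquad\kappa_t^2d_2'=d_2+O(\eta^2+\eta|d_1'|).\tag{15}$$
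Let $u^\perp,v^\perp$ be the unit vectors obtained by turning $u,v$ through a right angle in the same sense. If $d_1,d_2=O(\eta)$, then $\phi$ is within $O(\eta)$ of one of the four vectors $(\pm u^\perp,\pm v^\perp)/\sqrt2$. At very negative times, $\phi$ is close to one with equal signs.

Suppose that, up to some time, $\phi$ stays within a small fixed distance of that vector. Whenever the predictor is near $W^{\{i\}}$ or $W^{\{j\}}$, the number $\phi^\top A\phi$ is then near $\sigma_j$ or $\sigma_i$, so it exceeds $\sigma_j/2$. At all other times $\|Az\|$ is bounded below, so there are only $O(1/\eta)$ such times. Any product of $n$ consecutive factors $\kappa_t$ is therefore at least $e^{\eta\sigma_jn/4}/C$.

Iterating (15) from $-\infty$ now gives $d_1=O(\eta)$, and then $d_2=O(\eta)$, up to and including the next time. Both $z$ and $\phi$ move by $O(\eta)$ per step, so $\phi$ cannot switch to another of the four vectors. By induction, the signs stay equal for all time.

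For large $t$, the vector $\phi_t$ is thus within $O(\eta)$ of $\pm(e_i,e_i)/\sqrt2$. This is the simple top eigenvector of $M_\infty=\lim M_t$. Since $\phi_{t+1}=M_\infty\phi_t/\|M_\infty\phi_t\|+o(1)$, the sequence converges to it. ∎

### A.4 Leaks do not cancel

Let $i\in I$ and $l\in[r]\setminus I$, with $\rho_i<\rho_l<\rho_n$ for all $n\in I\setminus\{i\}$. We say that row $l$ is *charged by $i$* if, at the entry time, the two entries of $z_lh_i$ have the same sign and
$$\epsilon+s_{k+1}+\sum_{n\in I\setminus\{i\}}\|z_lh_n\|=o(\|z_lh_i\|).$$

**Lemma 5.** *(a) Let $B$ be dense, and let a plateau at $I$ end with the birth of $i$. Let $l\in[r]\setminus I$ satisfy $\rho_i<\rho_l<\rho_n$ for all $n\in I$. Suppose that $\ell_{k+1,l}=O(\epsilon)$ and $y_{k+1}=o(\epsilon)$ on the second half of the plateau. Then at the next entry, row $l$ is charged by $i$ and has norm $\epsilon e^{o(\delta)}$.*

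*(b) Let row $l$ be charged by $i$. As long as $s_{k+1}=o(\|z_l\|)$, the norm $\|z_l\|$ is comparable to a sequence that is multiplied at each step by $e^{\mu_{il}}+O(\omega_t)+o(1)$.*

*(c) Suppose that this lasts until $t_1$, and that the plateau ends with an exchange of $i$ for $j$, where $\rho_j<\rho_l$. Then row $l$ is charged by $j$ at the next entry, and its norm has changed by a factor $e^{o(\delta)}$ since $t_1$.*

*Proof.* (a) By (8) and (4), $z_l(t_1+t)/\epsilon$ converges along a subsequence to some $\zeta_t$. For $t\le0$ and all $h$, we have $\|\zeta_th\|\le C\|\hat Z_th\|$.

By (4), $\zeta_th=0$ at all times for $h$ orthogonal to the rows of $\hat Z$. For $n\in I$, the vector $\zeta_th_n$ stays bounded, because $\|N_{nl}\|_2<1$. With $a_t$ as in Lemma 3,
$$\zeta_{t+1}h_i=\begin{pmatrix}1-\eta\lambda_la_t^2&\eta\sigma_l\\\eta\sigma_l&1-\eta\lambda_ia_t^2\end{pmatrix}\zeta_th_i-\eta\bar B_{li}a_t^3\binom10 .$$
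These matrices have positive entries and norm at most $e^{\gamma_l}$. As $t\to-\infty$, we have $\|\zeta_th_i\|\le Ca_t=e^{(\gamma_i+o(1))t}$, and $\gamma_i>\gamma_l$. So the homogeneous term vanishes when we iterate from $-\infty$.

All the remaining terms have the sign of $-\bar B_{li}\ne0$. The matrices tend to $N_{il}$, whose Perron root exceeds one. Hence $\|\zeta_th_i\|\to\infty$. Taking $L\to\infty$ slowly gives the claim.

(b) Let $g$ be the absolute value of the coordinate of $z_lh_i$ along the Perron vector of $N_{il}$, and let $g^\perp$ be the norm of the rest of $\xi_l$. Initially $g^\perp\le Cg$ and $\epsilon=o(g)$. All the other eigenvalues in (12) lie in $(0,1)$. So, as long as $g^\perp\le Cg$,
$$g'=(e^{\mu_{il}}+O(\omega_t)+o(1))\,g,\qquad(g^\perp)'\le g^\perp+(O(\omega_t)+o(1))\,g .$$
For small $\alpha$, $g$ increases and $g^\perp/g$ contracts to $O(\alpha)$. This closes the induction.

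(c) Let $\zeta_t$ be the limit of $z_l(t_1+t)/\|z_l(t_1)\|$. It solves (4) with $B=0$ along $\hat Z$. Since $s_{k+1}=o(\|z_l\|)$, it vanishes off the row space of $\hat Z$. For $n\in I\setminus\{i\}$, the vector $\zeta_th_n$ decays.

By the proof of (b), $\zeta_0h_i$ is within $O(\alpha)$ of a unit Perron vector, up to sign. So its entries have the same sign. It is then multiplied by the matrices
$$\begin{pmatrix}1-\eta\lambda_l\|v_t\|^2&\eta\sigma_l\\\eta\sigma_l&1-\eta u_t^\top\Lambda u_t\end{pmatrix},$$
which have positive entries and tend to $N_{jl}$. Hence it keeps its sign and tends to infinity. We conclude as in (a). ∎

## B Proofs of the Theorems and Corollaries

### B.1 Proof of Theorem 1

We show by induction on $k$ that the run enters $[k]$ at a balanced saddle, at a time $t_0=\delta T_k+o(\delta)$, and that at this time, for $k<j\le r$,
$$s_j=e^{\delta(\gamma_jT_k-1)+o(\delta)},\qquad y_{j-1}\le e^{o(\delta)}s_j,\qquad\ell_{j-1,j}\le e^{o(\delta)}\bigl(\epsilon e^{\delta\Gamma_j(T_k)}+s_j\bigr).\tag{16}$$
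The case $k=0$ was checked in §A.1. Assume the claim for some $k<r$. By Lemma 1(a), $t_1\le\delta(T_{k+1}+C\alpha)$. We claim that $x_t\le Cs_{k+1}+o(1)$.

In case (a), all $\bar\mu_j$ are negative, so the claim is Lemma 1(c).

In case (b), (8) and (16) give $\|z_j(t_0)\|\le e^{o(\delta)}(\epsilon e^{\delta\Gamma_j(T_k)}+s_j(t_0))$. So the first term in Lemma 1(c) is at most
$$e^{C\alpha\delta}\Bigl(e^{\delta(\Gamma_j(T_{k+1})-c)}+e^{\delta(\gamma_jT_k-1+(\bar\mu_j)_+(T_{k+1}-T_k))}\Bigr).$$
The first exponent in the parentheses is negative because $c>\bar c$. The second is negative because $(\bar\mu_j)_+<\gamma_j$ and $\gamma_jT_{k+1}\le1$. For small $\alpha$, the claim follows.

By Lemma 3, the plateau is regular and the run passes to $[k+1]$. Since $\sum\omega_t=o(\delta)$, Lemma 1(a) gives $t_1=\delta T_{k+1}+o(\delta)$. Lemma 1(a), Lemma 1(d) and (13) give (16) for $k+1$. Regularity gives the convergence on each finite plateau, and Lemma 2 gives it on the last one.

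It remains to bound $\bar c$. If $\nu_{ij}>0$, then (1) gives $\nu_{ij}\sigma_i<\sigma_j^2$. The function $x\mapsto\ln\ln(1+e^x)$ is concave, so $\ln(1+a)\ln(1+b)\le\ln^2(1+\sqrt{ab})$ for $a,b>0$. Hence $\mu_{ij}\le\gamma_j^2T_i$. The integrand of $\Gamma_j$ is therefore at most $\gamma_j^2\tilde\tau$, and it vanishes on $(0,T_1)$. So $\Gamma_j(T_j)<\gamma_j^2T_j^2/2=1/2$. ∎

### B.2 Proofs of Theorem 2 and Corollary 1

**Theorem 2.** No index below $i$ starts an inversion. So the argument for case (a) above applies up to the birth of $i$. Until then,
$$y_i\le e^{-\delta\gamma_{i+1}(T_{i+1}-T_i)+o(\delta)},$$
which is exponentially smaller than $\epsilon$, because $\mu<\gamma_{i+1}$.

For $j>i$, (10) and (13) show that $\ell_{ij}\le e^{o(\delta)}\epsilon$ at each entry, and that $\ell_{ij}=O(\epsilon)$ on the second half of each plateau. When the run enters $[i]$, all rows $i<j\le r$ thus have norm at most $e^{o(\delta)}\epsilon$. By Lemma 5(a), those with $\mu_{ij}=\mu$ are charged by $i$.

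Let $\tau_e=T_i+c/\mu<T_{i+1}$. At time $\delta\tau$, and up to factors $e^{O(\alpha)\delta}$, these charged rows have norm $e^{\delta\mu(\tau-\tau_e)}$, while $s_{i+1}=e^{\delta\gamma_{i+1}(\tau-T_{i+1})}$. The latter is exponentially smaller for $\tau\le\tau_e+C\alpha$. So Lemma 5(b) applies on the whole plateau, and $t_1\le\delta(\tau_e+C\alpha)$.

By Lemma 1(c), the other rows in $x_t$ are $o(1)$. Hence the plateau is regular, and Lemma 1(b) gives $t_1=\delta\tau_e+o(\delta)$. At time $t_1$ we have $s_{i+1}\to0$, and Lemma 1(b) also gives $f(Z_{t_1})\le f^0(W^{[i]})-\alpha^2/C$. ∎

**Corollary 1.** Thm. 1 gives the "if" part and the bound $c^*\le\bar c$.

Let $(i,j)$ be an inversion and let $0<c<\mu_{ij}(T_j-T_i)$. Take the aligned initialization and $B=e^{-c\delta}(e_ie_j^\top+e_je_i^\top)$. The rows and columns $\{i,j\}$ of $U$ and $V$ then evolve as a separate problem with $r=2$. By Thm. 2, the predictor of this problem is bounded away from $W^{\{i\}}$ at the rescaled time $T_i+c/\mu_{ij}\in(T_i,T_j)$. For all but finitely many $c$, this time is none of the $T_l$, so the run does not follow the staircase. This proves $c^*\ge\underline c>0$ and the "only if" part.

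The integrand of $\Gamma_j$ is at most $\min(\gamma_j,\underline c/(T_j-\tilde\tau))$. The integral of this function over $(0,T_j)$ is $\underline c(1+\ln(1/\underline c))$. Finally, $\Gamma_j(T_j)=0$ if $j$ ends no inversion, and $\Gamma_j(T_j)=\mu_{ij}(T_j-T_i)$ if $j$ ends only the inversion $(i,j)$. ∎

### B.3 Proof of Theorem 3

**The schedule.** By Assumption 3, $\rho$ increases along $i_1,\dots,i_q$ in each pass. We have $\Delta_1=c/\nu_{i_1i_2}>0$. For $a>1$, subtracting consecutive equations in (2) gives
$$\nu_{i_ai_{a+1}}\Delta_a=\sum_{b<a}(\nu_{i_bi_a}-\nu_{i_bi_{a+1}})\Delta_b>0 .$$
So the $\Delta_a$ are positive multiples of $c$. Assumption 3 also gives
$$\sum_{b\le a}(\nu_{i_bl})_+\Delta_b<c\qquad(i_{a+1}<l\le r).\tag{17}$$

Let $g=\min_{i\le r}(\sigma_i-\sigma_{i+1})$. Before $\tau_k$, the difference $A_k-A_{k+1}$ grows at rate at least $g$. Since $\tau_k\ge1/\sigma_1$, we get $A_{k+1}(\tau_k)\le1-g/\sigma_1$. Hence, for small $c$,
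$$A_{k+1}\le1-\frac g{2\sigma_1}<1-2c\quad\text{until pass $k$ reaches }O_k .\tag{18}$$
The plateau at $O_k$ therefore lasts at least $g/(2\sigma_1^2)$, and the schedule is well defined.

By Lemmas 3 and 4, every saddle we meet has $|a_n^2-b_n^2|\le\eta\rho_n$. Its rates thus satisfy $\mu_{il}/\eta=\nu_{il}+O(\eta)$ and $\gamma_l/\eta=\sigma_l+O(\eta)$, with constants depending only on $\Lambda$ and $S$. From now on we use these actual rates in (2), (3) and (17). This changes every plateau length by a factor $1+O(\eta)$. For small $\eta$ and $c$ it preserves (17) and (18). The bound on $\eta$ does not depend on $c$, because (2) and (17) are homogeneous in $c$.

**Induction on the passes.** Suppose that the run enters $O_{k-1}$ on schedule, with
$$s_m=e^{\delta(A_m-1)+o(\delta)}\quad(k\le m\le r),\qquad y_m\le e^{o(\delta)}s_{m+1}\quad(k\le m<r).$$
This holds for $k=1$. By Lemma 1(a) and (13), these relations persist through regular plateaus and transitions, for every $m$ larger than the current rank.

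*The birth.* At $O_{k-1}$, all $\bar\mu_l$ are negative. By Lemma 1(c) and Lemma 3, component $i_1$ is born at time $\delta\tau_k/\eta+o(\delta)$. If $k=r$, Lemma 2 finishes the proof.

Otherwise, (18) gives $y_k=o(\epsilon)$ on this plateau. In (10), the ratio $\beta/\eta$ is bounded below in terms of $\Lambda$ and $S$, and so is the rescaled length of the plateau. So for $c<c_0$, we have $\ell_{kl}=O(\epsilon)$ on its second half, for every missing $l\le r$ other than $i_1$. At the next entry, all these rows have norm at most $e^{o(\delta)}\epsilon$. By Lemma 5(a), rows $i_2,\dots,i_q$ are charged by $i_1$.

*The exchanges.* Suppose that the run enters $O_{k-1}\cup\{i_a\}$ with $a<q$. Suppose also that every missing row $i_a<l\le r$ has norm at most
$$\exp\Bigl(\delta\Bigl(-c+\sum_{b<a}(\nu_{i_bl})_+\Delta_b\Bigr)+o(\delta)\Bigr),$$
and that rows $i_{a+1},\dots,i_q$ have this norm and are charged by $i_a$. We have just shown this for $a=1$.

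By (18), $s_{k+1}=o(\epsilon)$ for the next $(\Delta_a+C\alpha)\delta/\eta$ steps. By Lemma 5(b) and (2), row $i_{a+1}$ forces the plateau to end within that time. The missing rows $i_{a+1}<l\le r$ remain $o(1)$, by Lemma 1(c) and (17). So do the missing rows $l<i_a$, because their $\bar\mu_l$ are negative.

Thus $x_t=\|z_{i_{a+1}}\|+o(1)$. The plateau is regular, and its length is $\Delta_a\delta/\eta+o(\delta)$. By Lemma 4, the run passes to $O_{k-1}\cup\{i_{a+1}\}$. Lemma 1(c), (13) and Lemma 5(b),(c) give the hypotheses for $a+1$. After $q-1$ exchanges the run enters $O_k$, which completes the induction.

The exchanges of pass $k$ are in bijection with the inversions that end at $i_q$. Each birth and each exchange strictly lowers the loss. This gives the number of loss drops. ∎

### B.4 Proofs of Corollaries 2 and 3

**Corollary 2.** Thm. 1 and Cor. 1 give the value of $c^*$ and the case $c>c^*$.

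Let $c<c^*$. The proof of Thm. 2 shows that the plateau at $\{1\}$ is regular, satisfies $x_t=\|z_2\|+o(1)$, and ends at time $\delta\tau_e+o(\delta)$. By Lemma 4, the run passes to $\{2\}$, with $s_2=e^{\delta(\gamma_2\tau_e-1)+o(\delta)}$. On that plateau $\bar\mu_1<0$, and $s_2$ grows at rate $\gamma_1$. Lemma 1(c), Lemma 3 and Lemma 2 conclude. The jump times do not depend on the subsequence, so the full limit exists. ∎

**Corollary 3.** The first statement is Thm. 1, since $T_r\ge2^r/\eta$.

Here $\rho_i=2^i$, so every pair is an inversion and the first part of Assumption 3 holds. By (1), the number $x=\nu_{i,i+n}/\sigma_i>0$ solves $(x+1)(x+8^{-n})=4^{-n}$. Hence $x<4^{-n}$, and then
$$x=\frac{4^{-n}}{1+x}-8^{-n}\ge\Bigl(\frac45-\frac12\Bigr)4^{-n}>4^{-(n+1)} .$$
So $\nu_{i,i+n}$ decreases in $n$, and Thm. 3 applies. Pass $k$ runs through the components $1,\dots,r-k+1$.

Component 1 is missing from $O_k$ for every $k<r$. By (3), each of these $r$ plateaus has scheduled length at most $1/\sigma_1=2$. The other finite plateaus have total length $O(c)$. For small $c$ and $\eta$, the total is less than $3r$. ∎
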